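# Bounds for the Duality Gap in Nonconvex Conic Resource Allocation: Below the Shapley–Folkman Estimate

Claude

*Autonomous unpublished manuscript*

We study separable nonconvex problems whose blocks are coupled by an inequality with respect to a proper cone $K\subset\mathbb R^m$. Suppose that each block has a decision of least consumption for the order of $K$, costing at most $r$ more than its cheapest decision. The Shapley–Folkman lemma then bounds the duality gap by $rm$. We prove the bound $4r\sqrt{\nu m}$, where $\nu$ is the parameter of any logarithmically homogeneous self-concordant barrier for $K$. In this class the worst gap has order exactly $r\sqrt m$ for the second order cone and $rd^{3/2}$ for $d\times d$ semidefinite constraints, and these orders add up over products. For every proper cone we determine the worst gap, up to a logarithmic factor, by a volume ratio. For arbitrary separable data we deduce an approximately feasible point whose error involves the nonconvexity, measured by order intervals, of only $O(\sqrt{\nu m})$ blocks. Under the least consumption assumption and Slater's condition, column generation followed by one rounding sweep attains the barrier bound, up to the error of the master problem.

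*Keywords:* Duality gap, Shapley–Folkman lemma, semidefinite programming, second order cone programming, self-concordant barrier, column generation

## 1. Introduction

Let $K\subset\mathbb R^m$ be a proper cone, that is, a pointed closed convex cone with nonempty interior. Let $K_*$ be its dual cone, and write $a\preceq b$ for $b-a\in K$. For $i=1,\dots,N$ let $Q_i$ be a nonempty compact subset of a Euclidean space, and let $f_i:Q_i\to\mathbb R$ and $F_i:Q_i\to\mathbb R^m$ be continuous. We are concerned with the separable problem

$$(P)\quad v_P=\min\Big\{\sum_i f_i(x_i)\ \Big|\ x_i\in Q_i,\ \sum_iF_i(x_i)\preceq b\Big\}$$

and with its Lagrangian dual

$$(D)\quad v_D=\sup_{u\in K_*}\Big\{\sum_i\min_{x\in Q_i}\big[f_i(x)+\langle u,F_i(x)\rangle\big]-\langle u,b\rangle\Big\}.$$

For $K=\mathbb R^m_+$, Magnanti, Shapiro and Wagner [17] showed that $v_D$ is the value of the convexified problem and can be computed by column generation. Our point of departure is the paper of Auslender [3], who carried both facts over to general cones and sought upper estimates of the gap $v_P-v_D$. His estimates use the lack of convexity of Aubin and Ekeland [2]. As he observed, this notion does not suit a general order, so he required the constraints attached to cones other than orthants to be convex. The geometry of $K$ does not enter his bounds.

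For separable data the classical tool is the Shapley–Folkman lemma. It gives errors of $m$ or $m+1$ times a quantity attached to a single block [2], [7]. Later work has refined the count of constraints and the measure of nonconvexity [24], [8], traded the count against a perturbation of the constraints [15], or exploited smoothness [9], [11]. To our knowledge, with exact feasibility and without smoothness, the general worst-case factor has remained the number of scalar constraints. For a $d\times d$ matrix inequality this is $d(d+1)/2$.

The first question is whether the shape of the cone can reduce this factor. Some link between the data and the order is needed, because every cone can hide $m-1$ equations (Remark 2.3). We use the assumption natural in resource allocation:

$$(A)\quad\text{each $Q_i$ contains a point $\tilde x_i$ with } F_i(\tilde x_i)\preceq F_i(x)\ \text{ for all }x\in Q_i .$$

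It covers packing problems, where $\tilde x_i$ switches an activity off, and covering problems, where $\tilde x_i$ runs a unit at full capacity. It involves no convexity. Set

$$r=\max_i\Big[f_i(\tilde x_i)-\min_{Q_i}f_i\Big].$$

Let $g(K)$ be the supremum of $v_P-v_D$ over all feasible problems satisfying $(A)$ with $r\le1$, for any number of blocks. The classical estimate is $g(K)\le m$, and it is an equality for the orthant. In Section 2.2 we prove that

$$g(K)\le4\sqrt{\nu m}\tag{1}$$

whenever $K$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$.

The second question is the true size of $g(K)$. In Sections 2.3 and 2.4 we introduce an index $\gamma(K)\in[1,m]$, which compares in volume the sections of $K$ with the simplicial cones they contain. For every proper cone we prove

$$\gamma(K)\le g(K)\le C\,\gamma(K)\Big(1+\ln\frac m{\gamma(K)}\Big),$$

with a universal constant $C$. For products of the three standard cones we obtain, up to universal constants,

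$$g\Big(\mathbb R_+^{l}\times\prod_pL^{m_p}\times\prod_qS_+^{d_q}\Big)\asymp l+\sum_p\sqrt{m_p}+\sum_qd_q^{3/2}.\tag{2}$$

Here $L^m\subset\mathbb R^m$ is the second order cone and $S^d_+$ is the cone of positive semidefinite $d\times d$ matrices.

The third question concerns the nonconvex conic constraints excluded in [3], when $(A)$ fails. In Section 2.5 we measure nonconvexity by order intervals. We obtain an estimate of Aubin–Ekeland type, with a constraint violation, in which $O(\sqrt{\nu m})$ blocks replace $m+1$.

Finally, Section 3 shows how to round the output of column generation so as to attain (1), and Section 4 gives applications.

Several ideas come from elsewhere. Starr [23] bounds the Euclidean distance from a sum of sets to its convex hull with a factor $\sqrt m$, which does not by itself give feasibility. Greedy selection guided by a barrier goes back to Batson, Spielman and Srivastava [6]. Saunderson [22] extended their sparsification theorem to cones with self-concordant barriers; there the terms receive real weights, which $(P)$ does not allow. Integral rounding of rank one matrices is studied in [1] and [16]. For binary covering problems with rank one matrices and nonnegative costs, Lau and Zhou [16] obtain the cost $(1+O(\epsilon))v_D+O(dr/\epsilon)$. With the Shapley–Folkman lemma this gives the upper bound $O(rd^{3/2})$ in that special case. Our volume arguments adapt to cone orders those of Banaszczyk [5] and Dadush et al. [10] for balancing vectors in a norm.

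## 2. Theoretical results

### 2.1. Preliminaries

A *$\nu$-barrier* for $K$ is a logarithmically homogeneous self-concordant barrier $\phi$ with parameter $\nu\ge1$, extended by $+\infty$ outside $\operatorname{int}K$. Put $\|h\|_s=\langle\nabla^2\phi(s)h,h\rangle^{1/2}$. We use the following standard facts for $s\in\operatorname{int}K$ ([20], Chapter 2; [19], Chapter 5):

$$\phi(\tau s)=\phi(s)-\nu\ln\tau\ \ (\tau>0),\qquad-\nabla\phi(s)\in K_*,\qquad\langle-\nabla\phi(s),s\rangle=\nu,\tag{3}$$

$$\phi(s+h)\le\phi(s)+\langle\nabla\phi(s),h\rangle+\|h\|_s^2\quad\text{if }\|h\|_s\le\tfrac12,\tag{4}$$

$$\|h\|_s\le\langle-\nabla\phi(s),h\rangle\quad\text{if }h\in K.\tag{5}$$

The cones $\mathbb R_+$, $L^m$ and $S^d_+$ have barriers with parameters $1$, $2$ and $d$. Parameters add under products.

We also need a partial colouring result. For $S\subset\{1,\dots,k\}$ let $\mathbb R^S$ denote the corresponding coordinate subspace of $\mathbb R^k$.

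**Lemma 2.1 (Reis and Rothvoss [21]).** *There is a universal constant $c_0$ with the following property. Let $B\subset\mathbb R^k$ be closed, convex and symmetric, with $\operatorname{vol}_{|S|}(B\cap\mathbb R^S)>e^{-k}$ for all nonempty $S$. Let $H$ be a subspace of dimension at least $k/4$, and let $z\in[0,1]^k$. Then there is $y\in c_0B\cap H$ such that $z+y\in[0,1]^k$ and at least $k/8$ coordinates of $z+y$ belong to $\{0,1\}$.*

This combines two theorems of [21]. The first turns the volume bounds into a lower bound $e^{-O(k)}$ for the Gaussian measure of $B$, and the second produces $y$ from such a bound. An unbounded $B$ is first intersected with a large ball.

Now consider the relaxed problem

$$(PR)\quad\min\Big\{\sum_i\xi_i\ \Big|\ (\xi_i,\eta_i)\in\operatorname{co}\,(f_i,F_i)(Q_i),\ \sum_i\eta_i\preceq b\Big\}.$$

If $(PR)$ is feasible, its minimum is attained and equals $v_D$. This is Corollary 2.6 of [3], and it also follows from the minimax theorem.

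Suppose that $(A)$ holds and $(P)$ is feasible. If $r=0$ there is no gap, so let $r>0$. Take finite sets $X_i\subset Q_i$ containing $\tilde x_i$, and discard the points that cost more than $\tilde x_i$, since they are dominated by it. Each remaining $x\in X_i$ defines an *option* $j$ of block $i$, with consumption and benefit

$$a_j=F_i(x)-F_i(\tilde x_i)\in K,\qquad w_j=\frac{f_i(\tilde x_i)-f_i(x)}{r}\in[0,1].$$

The point $\tilde x_i$ gives the *idle* option, for which $a_j=0$ and $w_j=0$. Put $\bar b=b-\sum_iF_i(\tilde x_i)\in K$. We call any data of this form a *finite problem*.

Let $\Lambda$ be the set of weights $\lambda_j\ge0$ with sum one in each block, and set

$$W(\lambda)=\sum_j\lambda_jw_j,\qquad s(\lambda)=\bar b-\sum_j\lambda_ja_j.$$

We call $\lambda$ *feasible* if $s(\lambda)\in K$. A block is *mixed* if it has at least two positive weights, and $\lambda$ is *pure* if no block is mixed. Let $V$ be the maximum of $W$ over feasible $\lambda$. The *gap* of the finite problem is $V$ minus the maximum of $W$ over pure feasible $\lambda$.

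If the sets $X_i$ carry an optimal solution of $(PR)$, then $rV$ equals

$$U:=\sum_if_i(\tilde x_i)-v_D,$$

and $v_P-v_D$ is at most $r$ times the gap of the finite problem. Conversely, a finite problem is an instance of $(P)$ satisfying $(A)$ with $r\le1$. Hence $g(K)$ is the supremum of the gaps of finite problems, and $v_P-v_D\le r\,g(K)$.

We use the Shapley–Folkman lemma in the following form.

**Lemma 2.2.** *For each $\lambda\in\Lambda$ there is $\lambda'\in\Lambda$ with $s(\lambda')=s(\lambda)$ and $W(\lambda')\ge W(\lambda)$, having at most $m$ mixed blocks and at most $2m$ weights in $(0,1)$.*

*Proof.* Maximize $W$ over $\{\lambda'\in\Lambda\mid s(\lambda')=s(\lambda)\}$. A basic optimal solution has at most $N+m$ positive weights. If its $q$ mixed blocks contain $p$ of them, then $2q\le p\le m+q$. □

Moving weight to an idle option preserves feasibility. Making the mixed blocks idle therefore shows that

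$$\text{the gap of a finite problem is at most }\min\{m,V\}.\tag{6}$$

**Remark 2.3.** Without $(A)$ no cone improves on the order $m$. Take $u\in\operatorname{int}K_*$ and a basis $e_1,\dots,e_{m-1}$ of $u^\perp$. Let $Q_i=[-1,1]$, $f_i(x)=1-x^2$, $F_i(x)=xe_i$ and $b=0$. Since $K\cap u^\perp=\{0\}$, only $x=0$ is feasible. Thus $v_P=m-1$, while $v_D=0$.

### 2.2. A bound for the duality gap through barriers

Let $\phi$ be a $\nu$-barrier for $K$. Consider a finite problem with $\bar b\in\operatorname{int}K$, fix $0<t\le1/4$, and define

$$\Psi(\lambda)=-tW(\lambda)+\phi(s(\lambda)).\tag{7}$$

This function is convex, lower semicontinuous and not identically $+\infty$ on $\Lambda$. If $j$ is an option of a block, let $\lambda[j]$ be obtained from $\lambda$ by putting all the weight of that block on $j$.

The next lemma is the main point. An option that is used in an optimal mixture has a price at most equal to its benefit, and by (5) the price controls the curvature of the barrier.

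**Lemma 2.4.** *If $\Psi(\lambda)<\infty$, then every block has an option $j$ with*

$$\Psi(\lambda[j])\le\Psi(\lambda)+t^2w_j .$$

*Proof.* Minimize $\Psi$ over the weights of the block, keeping the other blocks as in $\lambda$. Let $\mu$ be a minimizer and put $s=s(\mu)\in\operatorname{int}K$. Below, $j$ ranges over the options of this block with $\mu_j>0$.

Moving weight from $j$ to the idle option cannot decrease $\Psi$, so $tw_j+\langle\nabla\phi(s),a_j\rangle\ge0$. Since $a_j\in K$, (5) gives

$$\|a_j\|_s\le tw_j\le t .$$

Put $\bar a=\sum_j\mu_ja_j$ and $h_j=\bar a-a_j$. Then $s(\lambda[j])=s+h_j$, $\|h_j\|_s\le2t\le1/2$ and $\sum_j\mu_jh_j=0$. Moreover

$$\sum_j\mu_j\|h_j\|_s^2\le\sum_j\mu_j\|a_j\|_s^2\le t^2\sum_j\mu_jw_j .$$

Averaging (4) with the weights $\mu_j$, we obtain

$$\sum_j\mu_j\big[\Psi(\lambda[j])-t^2w_j\big]\le\Psi(\mu)\le\Psi(\lambda),$$

and the result follows. □

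**Lemma 2.5.** *If $\Psi(\hat\lambda)\le\min_\Lambda\Psi+3\nu/2$, then $W(\hat\lambda)\ge V-4\nu/t$.*

*Proof.* Let $\lambda^*$ minimize $\Psi$, and put $s^*=s(\lambda^*)$ and $u=-\nabla\phi(s^*)\in K_*$. By (3), the first order optimality condition reads

$$\langle u,s(\lambda)\rangle\le\nu+t\,[W(\lambda^*)-W(\lambda)]\qquad\forall\lambda\in\Lambda.\tag{8}$$

The left side is nonnegative for feasible $\lambda$, so $W(\lambda^*)\ge V-\nu/t$.

Set $\beta=t[W(\lambda^*)-W(\hat\lambda)]/\nu$. It remains to prove $\beta\le3$, and we may suppose $\beta>0$. By (8), $\langle u,s(\hat\lambda)\rangle\le\nu(1+\beta)$. The gradient inequality for $\phi$ at $(1+\beta)s^*$ gives

$$\phi(s(\hat\lambda))\ge\phi(s^*)-\nu\ln(1+\beta)-\frac{\langle u,s(\hat\lambda)\rangle}{1+\beta}+\nu\ge\phi(s^*)-\nu\ln(1+\beta).$$

Hence $3\nu/2\ge\Psi(\hat\lambda)-\Psi(\lambda^*)\ge\nu[\beta-\ln(1+\beta)]$. The last bracket increases with $\beta>0$, and $3-\ln4>3/2$. □

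**Theorem 2.6.** *Suppose that $(P)$ is feasible, that $(A)$ holds, and that $K$ has a $\nu$-barrier. Then*

$$v_P-v_D\le4\sqrt{\nu\,r\min\{mr,U\}}\le4r\sqrt{\nu\min\{m,N\}}.$$

*In particular $g(K)\le4\sqrt{\nu m}$.*

*Proof.* Since $U\le Nr$, only the first inequality needs proof. It suffices to show that a finite problem has gap at most $4\sqrt{\nu k}$, where $k=\min\{m,V\}$. If $k<16\nu$, this follows from (6).

Let $k\ge16\nu$, and suppose first that $\bar b\in\operatorname{int}K$. Take $t=\sqrt{\nu/k}\le1/4$ and any $\lambda$ with $\Psi(\lambda)\le\min\Psi+\nu/2$. By Lemma 2.2 we may assume that at most $m$ blocks are mixed. Apply Lemma 2.4 to these blocks in turn. We reach a pure $\hat\lambda$ with $\Psi(\hat\lambda)<\infty$, so $\hat\lambda$ is feasible. The options chosen on the way have total benefit at most $m$, and also at most $W(\hat\lambda)\le V$. Therefore

$$\Psi(\hat\lambda)\le\min\Psi+\frac\nu2+t^2k=\min\Psi+\frac{3\nu}2 .$$

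Lemma 2.5 gives $W(\hat\lambda)\ge V-4\sqrt{\nu k}$.

If $\bar b$ is on the boundary of $K$, replace it by $\bar b+\delta a$ with $a\in\operatorname{int}K$, and let $\delta\downarrow0$. The relaxed values tend to $V$ by compactness. The same pure $\hat\lambda$ is obtained along a sequence of values of $\delta$ tending to $0$, and it is feasible for $\delta=0$ because $K$ is closed. □

### 2.3. Lower bounds

**Definition 2.7.** For $a=(a_1,\dots,a_k)\in K^k$ let

$$D(a)=\Big\{y\in\mathbb R^k\ \Big|\ \sum_jy_ja_j\in K,\ \sum_jy_j\le1\Big\}.$$

With the convention $\infty^{-1/k}=0$, set

$$\gamma_k(K)=\sup_{a\in K^k}\big(\operatorname{vol}D(a)\big)^{-1/k},\qquad\gamma(K)=\max_{1\le k\le m}\gamma_k(K).$$

The set $D(a)$ contains the standard simplex. Thus $\gamma_k$ is large when some $k$-dimensional section of $K$ is well filled by a simplicial cone. If the $a_j$ are linearly dependent, then $D(a)$ is unbounded and has infinite volume. Also $\gamma_1(K)=1$.

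**Proposition 2.8.** *We have $\gamma(K)\le g(K)$. If $K$ has a $\nu$-barrier, then $\gamma_k(K)\le4\sqrt{\nu k}$ for every $k$.*

*Proof.* Fix $a\in K^k$. For $z\in[0,1]^k$ consider the finite problem with $k$ blocks and $\bar b=\sum_jz_ja_j$, in which block $j$ has the idle option and one option with consumption $a_j$ and benefit $1$. Its relaxed value satisfies $\sum_jz_j\le V\le k$.

Suppose that $G>0$ bounds the gaps of all these problems. Then for each $z$ there is $x\in\{0,1\}^k$ with

$$\sum_j(z_j-x_j)a_j\in K,\qquad\sum_j(z_j-x_j)\le G,$$

that is, $z-x\in G\,D(a)$. So $G\,D(a)$ meets every class modulo $\mathbb Z^k$, and hence $G^k\operatorname{vol}D(a)\ge1$. We may take $G=g(K)$, or $G=4\sqrt{\nu k}$ by Theorem 2.6. □

**Proposition 2.9.**

*i) Every proper cone $K\subset\mathbb R^m$ satisfies $\gamma_m(K)\ge\sqrt m/7$.*

*ii) With $m=d(d+1)/2$, we have $\gamma_m(S^d_+)\ge\sqrt{dm}/14$.*

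*Proof.* *i)* Take $u\in\operatorname{int}K_*$ and the compact base $E=\{a\in K\mid\langle u,a\rangle=1\}$. After a linear change of coordinates, the ellipsoid of least volume containing $E\cup(-E)$ is the unit ball. John's theorem [4] gives unit vectors $e_j\in E$ and numbers $c_j>0$ with $\sum c_je_je_j^T=I$ and $\sum c_j=m$. By the Cauchy–Binet formula,

$$1=\sum_{|S|=m}\det\big((e_j)_{j\in S}\big)^2\prod_{j\in S}c_j\le\frac{m^m}{m!}\max_{|S|=m}\det\big((e_j)_{j\in S}\big)^2 .$$

Thus some $a\in E^m$ has $|\det a|\ge e^{-m/2}$. The map $y\mapsto\sum y_ja_j$ sends $D(a)$ onto $\operatorname{co}(E\cup\{0\})$. This set lies in the unit ball, whose volume is at most $(2\pi e/m)^{m/2}$. Hence $\operatorname{vol}D(a)\le(2\pi e^2/m)^{m/2}$, and $e\sqrt{2\pi}<7$.

*ii)* Let $e_1,\dots,e_d$ now be the canonical basis of $\mathbb R^d$. Let $a$ consist of the matrices $e_ie_i^T$ and $\frac12(e_i+e_j)(e_i+e_j)^T$ for $i<j$, all of trace one. In the coordinates $(X_{ij})_{i\le j}$, the linear map defined by $a$ has determinant $2^{-d(d-1)/2}$ in absolute value. It sends $D(a)$ onto $\{X\in S^d_+\mid\operatorname{tr}X\le1\}$. The multivariate gamma integral ([18], Section 2.1) gives

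$$m!\operatorname{vol}\{X\in S^d_+\mid\operatorname{tr}X\le1\}=\int_{S^d_+}e^{-\operatorname{tr}X}\,dX=\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\Big(\frac{j+1}2\Big).$$

Since $\Gamma(\frac{j+1}2)\le d^{(j-1)/2}$ for $j\le d$, we get

$$\operatorname{vol}D(a)\le\frac{(2\sqrt{\pi d})^{d(d-1)/2}}{m!}\le\Big(\frac{2e\sqrt{\pi d}}m\Big)^m .$$

Finally $m/\sqrt d\ge\sqrt{dm/2}$ and $2e\sqrt{2\pi}<14$. □

**Remark 2.10.** These lower bounds persist with convex sets $Q_i$ and linear constraints, so within the assumptions of [3]. In the proof of Proposition 2.8 take $Q_j=[0,1]$, $F_j(x)=xa_j$ and $f_j(x)=-x^p$ with $p\ge1$. Then $v_D$ does not depend on $p$. As $p\to\infty$, $v_P$ tends to the value of the binary problem, because rounding down a limit point of optimal solutions preserves feasibility.

### 2.4. The order of the duality gap

We now show that the volume obstruction of Proposition 2.8 is essentially the only one. For $a\in K^k$ consider the closed convex symmetric set

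$$I(a)=\Big\{y\in\mathbb R^k\ \Big|\ -\sum_ja_j\preceq\sum_jy_ja_j\preceq\sum_ja_j\Big\}.$$

The last step of the next proof follows an entropy argument of [14].

**Lemma 2.11.** *If $G>0$ and $G\ge\gamma_k(K)$, then $\operatorname{vol}I(a)\ge\big(k/(2G)\big)^k$ for all $a\in K^k$.*

*Proof.* The set $I(a)$ contains $[-1,1]^k$. If the $a_j$ are dependent, it also contains a line and has infinite volume. Otherwise $M=\{y\mid\sum y_ja_j\in K\}$ is a proper cone containing $\mathbb R^k_+$. With $\mathbf 1=(1,\dots,1)$,

$$I(a)+\mathbf 1=M\cap(2\cdot\mathbf 1-M).$$

Every $u\in\operatorname{int}M_*$ has positive coordinates. On this set the function $\chi(u)=\int_Me^{-\langle u,y\rangle}dy$ is finite, smooth and homogeneous of degree $-k$, and it tends to $+\infty$ at the boundary ([12], Section I.3). Also $\chi(u)\ge1/\prod u_j$, so

$$\ln\chi(u)+\langle u,\mathbf 1\rangle\ge\sum_j(u_j-\ln u_j).$$

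The left side therefore has a minimizer $u\in\operatorname{int}M_*$. The optimality condition says that the probability density $\psi_u(y)=e^{-\langle u,y\rangle}/\chi(u)$ on $M$ has mean $\mathbf 1$. By homogeneity $\sum u_j=k$, and so $\prod u_j\le1$.

Put $a_j'=a_j/u_j$. The substitution $y_j'=u_jy_j$ gives

$$\chi(u)=\frac{k!\operatorname{vol}D(a')}{\prod_ju_j}\ge\frac{k!}{G^k}.\tag{9}$$

The convolution $q=\psi_u*\psi_u$ is a log-concave density on $M$ with mean $2\cdot\mathbf 1$, and

$$q(2\cdot\mathbf 1)=e^{-2k}\chi(u)^{-2}\operatorname{vol}I(a).$$

By Jensen's inequality and the nonnegativity of relative entropy,

$$\ln q(2\cdot\mathbf 1)\ge\int q\ln q\ge\int q\ln\psi_{u/2}=-k-\ln\big(2^k\chi(u)\big).$$

Thus $\operatorname{vol}I(a)\ge(e/2)^k\chi(u)$. We conclude with (9) and $k!\ge(k/e)^k$. □

For a finite problem let $n(\lambda)$ be the number of non-idle options with weight in $(0,1)$. Moving these weights to the idle options turns a feasible $\lambda$ into a pure feasible one, at a loss of at most $n(\lambda)$.

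**Lemma 2.12.** *Let $K=K'\times K''$, where $K'$ has dimension $m'\ge0$ and $K''$ has positive dimension. Let $\lambda$ be feasible with $n=n(\lambda)\ge8(m'+1)$, and put $G=\max_{k\le n}\gamma_k(K'')$. Then there is a feasible $\lambda'$ with*

$$n(\lambda')\le\tfrac78n,\qquad W(\lambda')\ge W(\lambda)-4c_0G .$$

*Proof.* Put $\delta=4c_0G/n$. From each of the $n$ options counted in $n(\lambda)$, move the weight $\min\{\lambda_j,\delta\}$ to the idle option of its block. The loss is at most $n\delta=4c_0G$. Let $T$ be the set of those options whose new weight $z_j$ is positive, and let $k=|T|$. The new slack $s$ satisfies

$$s\succeq\delta\sum_{j\in T}a_j .\tag{10}$$

If $k\le n/2$ we are done, so suppose $k>n/2$.

Write $a_j=(a_j',a_j'')$ and set $B=\frac{2G}k\,I\big((a_j'')_{j\in T}\big)$, using the order of $K''$. For nonempty $S\subset T$, the section $B\cap\mathbb R^S$ contains $\frac{2G}kI\big((a_j'')_{j\in S}\big)$. By Lemma 2.11 its volume is at least

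$$(|S|/k)^{|S|}\ge e^{-k/e}>e^{-k}.$$

Let $H\subset\mathbb R^T$ be defined by $\sum w_jy_j=0$, by $\sum y_ja_j'=0$, and by the condition that the $y_j$ sum to zero in each block having at least two options in $T$. Its codimension is at most

$$1+m'+k/2\le n/8+k/2\le3k/4 .$$

Take $y$ from Lemma 2.1. Give each $j\in T$ the weight $z_j+y_j\in[0,1]$, and adjust the idle weights so that each block sums to one. This defines $\lambda'$.

In a block with at least two options in $T$, the idle weight does not change. In a block with exactly one option in $T$, all other non-idle options have weight zero. Hence $\lambda'\in\Lambda$. This last move changes neither $W$ nor the first component of the slack. For the second component, $y\in c_0B$ gives

$$\sum_{j\in T}y_ja_j''\preceq\frac{2c_0G}k\sum_{j\in T}a_j''\preceq\delta\sum_{j\in T}a_j'' .$$

By (10), $\lambda'$ is feasible. Finally $n(\lambda')\le7k/8\le 7n/8$. □

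**Theorem 2.13.** *There is a universal constant $C$ such that every proper cone $K\subset\mathbb R^m$ satisfies*

$$\frac{\sqrt m}7\le\gamma(K)\le g(K)\le C\,\gamma(K)\Big(1+\ln\frac m{\gamma(K)}\Big).$$

*Proof.* The first two inequalities are Propositions 2.9 and 2.8. Write $\gamma=\gamma(K)$, and note that $1\le\gamma\le m$ by (6).

Given a finite problem, Lemma 2.2 provides an optimal $\lambda$ with $n(\lambda)\le2m$. Apply Lemma 2.12 with $m'=0$ as long as $n(\lambda)\ge8\gamma$. If this happens $p\ge1$ times, then $8\gamma\le(7/8)^{p-1}2m$, so that $p\le8\ln(m/\gamma)$. Then move the remaining fractional weights to the idle options. The total loss is at most $32c_0\gamma\ln(m/\gamma)+8\gamma$. □

For products, the bound (1) can be improved by keeping some factors of the constraint exact during the first stages.

**Theorem 2.14.** *Let $K=\prod_{p=1}^lK_p$, where $K_p\subset\mathbb R^{m_p}$ is a proper cone with a $\nu_p$-barrier, and put $\omega=\sum_p\sqrt{\nu_pm_p}$.*

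*i) We have $g(K)\le C\omega$, with a universal constant $C$.*

*ii) If each $K_p$ is a half-line, a second order cone or a semidefinite cone, with its standard barrier, then $g(K)\ge\omega/14$. In particular (2) holds.*

*Proof.* *i)* Order the factors so that $\nu_p/m_p$ is nonincreasing. Put $M_0=0$ and $M_p=m_1+\dots+m_p$. Define $h(\tau)=\sqrt{\nu_p/m_p}$ on $(M_{p-1},M_p]$ and $h(\tau)=0$ for $\tau>m$. Then $h$ is nonincreasing and $\int_0^\infty h=\omega$.

Start again from an optimal $\lambda$ with $n(\lambda)\le2m$. As long as $n=n(\lambda)\ge16$, let $p$ be the first index with $M_p>n/16$, and apply Lemma 2.12 with $K'=K_1\times\dots\times K_{p-1}$. This is allowed because $8(M_{p-1}+1)\le n$.

The cone $K''$ has a barrier with parameter $\nu(n)=\nu_p+\int_{M_p}^\infty h^2$. By Proposition 2.8, this stage loses at most $16c_0\sqrt{n\,\nu(n)}$. Since $\nu_p\le M_ph(M_p)^2\le2(M_p-n/32)\,h(M_p)^2$, we have

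$$\nu(n)\le2\int_{n/32}^\infty h^2 .$$

Because $h$ is nonincreasing, every $x>0$ satisfies

$$\Big(\int_x^\infty h^2\Big)^{1/2}\le\sum_{q\ge0}(2^qx)^{1/2}h(2^qx)\le2\int_{x/2}^\infty\frac{h(\tau)}{\sqrt\tau}\,d\tau .$$

The successive values of $n$ decrease by a factor $7/8$ at least. Summing over these values,

$$\sum_n\sqrt{n\,\nu(n)}\le2\sqrt2\int_0^\infty\frac{h(\tau)}{\sqrt\tau}\sum_{n\le64\tau}\sqrt n\;d\tau\le\frac{16\sqrt2}{1-\sqrt{7/8}}\;\omega .$$

When $n(\lambda)<16$, the final rounding loses at most $16\le16\omega$.

*ii)* Take a finite problem for each factor and regard them together as one problem for $K$. The gaps add, so $g(K)\ge\sum_pg(K_p)$. Propositions 2.8 and 2.9 give $g(K_p)\ge\sqrt{\nu_pm_p}/14$ in each of the three cases. □

### 2.5. Arbitrary nonconvex data

We now drop Assumption $(A)$. Order $\mathbb R^{m+1}$ by the cone $\hat K=\mathbb R_+\times K$, and put $Z_i=(f_i,F_i)(Q_i)+\hat K$. A general order has no suprema, so we work with upper bounds. The following notion is an order version of Starr's inner radius [23].

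**Definition 2.15.** A vector $\varrho_i\in\hat K$ *bounds the nonconvexity* of block $i$ if each point of $\operatorname{co}Z_i$ is a convex combination of points of $Z_i$ lying in one order interval $\{z\mid\ell\preceq z\preceq\ell+\varrho_i\}$. The vector $\ell$ may depend on the point.

Such vectors exist by compactness of $Q_i$. One may take $\varrho_i=0$ exactly when $Z_i$ is convex.

**Theorem 2.16.** *Suppose that $(PR)$ is feasible and that $\varrho_i$ bounds the nonconvexity of block $i$ for each $i$. Then there are points $x_i\in Q_i$ and a set $J$ of at most $g(\hat K)$ blocks such that*

$$\Big(\sum_if_i(x_i),\ \sum_iF_i(x_i)\Big)\preceq(v_D,b)+\sum_{i\in J}\varrho_i .\tag{11}$$

*If $K$ has a $\nu$-barrier, then $g(\hat K)\le4\sqrt{(\nu+1)(m+1)}$. No bound on $|J|$ smaller than $\gamma(K)/2$ holds for all data.*

*Proof.* Take an optimal solution of $(PR)$. Write its $i$-th component as a convex combination of points $z_{ij}\in Z_i$ with $\ell_i\preceq z_{ij}\preceq\ell_i+\varrho_i$.

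Consider an auxiliary problem in which block $i$ chooses one of the $z_{ij}$ at cost $0$, or $\ell_i$ at cost $1$. The sum of the chosen vectors must be $\preceq(v_D,b)$. This problem is feasible, satisfies $(A)$ for $\hat K$ with $r=1$, and has relaxed value $0$. So it has a feasible choice in which the set $J$ of blocks choosing $\ell_i$ has at most $g(\hat K)$ elements.

For $i\in J$ replace $\ell_i$ by any $z_{ij}$, which adds at most $\varrho_i$. Every chosen point of $Z_i$ dominates some $(f_i(x_i),F_i(x_i))$, and (11) follows. The bound on $g(\hat K)$ is Theorem 2.6.

For the last assertion use the problems in the proof of Proposition 2.8, for which $\varrho_j=(1,a_j)$ bounds the nonconvexity. Let $\mathbf 1_J$ be the indicator vector of $J$. If (11) holds with $|J|\le G$, then $z-x+\mathbf 1_J\in2G\,D(a)$. The same volume argument gives $2G\ge\gamma(K)$. □

**Remark 2.17.** A Slater point turns (11) into a bound for the gap itself. Suppose that $\varrho_i\preceq(\varrho^0,\varrho')$ for all $i$, and that $\sum_iF_i(x_i^\circ)\preceq b-\sigma\varrho'$ for some $x_i^\circ\in Q_i$ and some $\sigma\ge\hat g:=g(\hat K)$. Mixing $x^\circ$, with weight $\hat g/\sigma$, into an optimal solution of $(PR)$ gives a relaxed solution for the right-hand side $b-\hat g\varrho'$. Theorem 2.16 applied to this right-hand side yields

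$$v_P-v_D\le\hat g\,\Big(\varrho^0+\frac{\sum_if_i(x_i^\circ)-v_D}\sigma\Big).$$

## 3. A barrier rounding of the column generation method

In this section we suppose that $(A)$ holds with $r>0$, that a $\nu$-barrier $\phi$ is available, and that Slater's condition holds. Under $(A)$ the last requirement means $\bar b\in\operatorname{int}K$.

Recall the method of [3] without its proximal term. It starts from the column $\tilde x=(\tilde x_1,\dots,\tilde x_N)$. At iteration $q$ it solves the relaxed problem restricted to the $q$ known columns, obtaining a value $\alpha_q$ and a multiplier. It then adds an approximate minimizer of the Lagrangian. We complete it as follows.

**BRCGM:**

*Step 1:* Perform $q$ iterations of column generation. Let $X_i$ be the set of $i$-th components of the first $q$ columns. Form the corresponding finite problem, compute its relaxed value $V$, and put $k=\min\{m,V\}$. If $k<16\nu$, apply Lemma 2.2 to an optimal $\lambda$, make the mixed blocks idle, and stop.

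*Step 2:* Put $t=\sqrt{\nu/k}$ and define $\Psi$ by (7). Compute $\lambda\in\Lambda$ with $\Psi(\lambda)\le\min\Psi+\nu/2$. Reduce it by Lemma 2.2 to at most $m$ mixed blocks.

*Step 3:* For each mixed block in turn, replace $\lambda$ by $\lambda[j]$, where $j$ minimizes $\Psi(\lambda[j])-t^2w_j$ over the options of the block.

The final pure $\lambda$ defines a point $\hat x^q\in\prod_iQ_i$.

**Remark 3.1.** No nonconvex subproblem is solved after the columns have been generated. Step 2 asks for an approximate minimizer of a convex barrier function and for a basic solution of a linear program. Step 3 takes at most $mq$ evaluations of $\phi$.

**Theorem 3.2.** *Under the assumptions of this section:*

*i) The point $\hat x^q$ is feasible for $(P)$, and*

$$\sum_if_i(\hat x_i^q)\le\alpha_q+4\sqrt{\nu\,r\min\{mr,U\}} .$$

*ii) Suppose also that the sets $Q_i$ are convex and that the errors in the minimization of the Lagrangian tend to zero. Then every limit point $\hat x$ of $\{\hat x^q\}$ is feasible and satisfies*

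$$\sum_if_i(\hat x_i)\le v_D+4\sqrt{\nu\,r\min\{mr,U\}} .$$

*Proof.* *i)* The algorithm carries out the construction in the proof of Theorem 2.6. It therefore returns a pure feasible $\lambda$ with $W(\lambda)\ge V-4\sqrt{\nu k}$. A mixture of columns induces a mixture in each block, so

$$v_D\le\sum_if_i(\tilde x_i)-rV\le\alpha_q .$$

The first inequality gives $rV\le U$, and the second then gives the estimate.

*ii)* By Theorem 3.3 ii) of [3], $\alpha_q\to v_D$. We pass to the limit in *i)*, using continuity of the data and closedness of $K$. □

## 4. Applications and Comments

We go through the cones considered in [3], assuming $(A)$ throughout.

**Case 1: Second order cone constraints.** Theorems 2.6 and 2.13 give

$$\sqrt m/7\le g(L^m)\le4\sqrt{2m}.$$

Thus, up to a constant, the second order cone has the smallest worst gap among all proper cones of its dimension. With $l$ such constraints of any dimensions, Theorem 2.6 also gives $v_P-v_D\le4\sqrt{2lrU}$. The gap is then a small fraction of the total benefit $U$ as soon as $r$ is small compared with $U/l$.

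**Case 2: Semidefinite constraints.** We have

$$d^{3/2}/20\le g(S^d_+)\le4d^{3/2}.$$

So the correct order lies strictly between the size $d$ of the matrices and the number of their entries. The matrices $F_i(x)$ may have any rank and may depend on $x$ in any continuous way.

One example is a bound $\sum_iH_ix_ix_i^TH_i^T\preceq B$ on an aggregate covariance, with $\tilde x_i=0$. If the $Q_i$ are balls centered at $0$ and the $f_i$ are quadratic, minimizing the Lagrangian amounts to $N$ trust region problems, so that BRCGM is implementable when $B\succ0$. Another example is a requirement $\sum_iA_i(x_i)\succeq B$ on an information or stiffness matrix, when each unit has a setting of largest contribution.

**Case 3: Nonnegative polynomials and autocorrelation sequences.** Let $K$ be the cone of polynomials of degree less than $m$ that are nonnegative on $[-1,1]$. The substitution $x=\cos\theta$ identifies it with the cone of finite autocorrelation sequences. Here the classical order cannot be improved.

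Indeed, take $k=\lceil m/2\rceil$ nodes in $[-1,1]$, and let $a_1,\dots,a_k\in K$ be the squares of the Lagrange basis polynomials. Use the problem in the proof of Proposition 2.8 with all $z_j=1-\delta$. Evaluating the constraint at the nodes shows that only the idle choice is pure and feasible, while $V\ge(1-\delta)k$. Hence $m/2\le g(K)\le m$.

**Example 4.1 (Conic knapsack).** Consider $N$ items with sizes $a_j\in K$ and profits $p_j>0$, and a capacity $b\in\operatorname{int}K$. Let $p^*$ be the best profit of a strictly feasible subset. Fix $\epsilon\in(0,1)$ and put $q=\lceil16\nu/\epsilon^2\rceil$.

For each nonempty strictly feasible set $T$ of at most $q$ items, select $T$ and delete the other items whose profit exceeds $r=\min_{j\in T}p_j$. Then round the remaining finite problem as in Section 3. The best result has profit at least $(1-\epsilon)p^*$.

This is clear if an optimal subset has at most $q$ items. Otherwise let $T$ consist of its $q$ most profitable items, so that $r\le p^*/q$. The remaining relaxed profit satisfies $U\ge p^*-\sum_Tp_j$. The rounding earns at least $\max\{0,U-4\sqrt{\nu rU}\}$, which is nondecreasing in $U$. The total profit is therefore at least $p^*-4\sqrt{\nu rp^*}\ge(1-\epsilon)p^*$.

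The enumeration is the classical one [13], where the exponent is proportional to $m/\epsilon$. Here at most $(N+1)^q$ roundings are needed, whatever the dimension of $K$.

Two points remain open. We have not characterized $g(K)$ up to a constant factor for every proper cone, since Theorem 2.13 loses a logarithm. Also, BRCGM is only shown to attain the bound of Theorem 2.6. We do not know whether an equally simple sweep attains the finer bound of Theorem 2.14.
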